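# The Number-of-Bits of a Dichotomy as Its Larger Class Grows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beiu and de Pauw bounded the entropy (*number-of-bits*) of a dichotomy in $\mathbb R^n$ by $pn\{\lceil\log(D/d)\rceil+2\}$. Here $p$ is the size of the smaller class, and the distances between the classes lie in $[d,D]$. We ask how the true worst-case cost depends on the size $q$ of the *larger* class, when the classifier must tolerate perturbations of length $td/2$. We fix $D/d>1$ and $0\le t<1$, and let $n,p\to\infty$ with $\log p=o(n)$. For equal classes the entropy is $pn\{\log\frac1{1-t^2}+o(1)\}$, whatever $D/d$ is. If $q/p\to\infty$ and $\log q=o(n)$, the constant rises to $\log\frac{1+t^2}{1-t^2}$, up to $O(d^2/D^2)$. Thus the term $\log(D/d)$ is needed only for an exponentially large class. For unrestricted $q$, $t=0$ and $D/d\ge12$, the constant lies between $\log(D/d)$ and $\log(D/d)+1/2$.

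**Keywords**—entropy, classification problems, neural networks, unequal classes, robustness.

## 1. Introduction

A neural network (NN) which classifies a data-set has to store something about it. The amount stored has been studied in two ways:

- by counting the neurons or the *weights* of a particular kind of network;
- by counting bits, which gives bounds valid for every finitely described classifier.

Beiu and de Pauw [5] took the second way. Their count ends with the observation that it is enough to record the smaller class, so the larger class appears to cost nothing. This paper asks whether that is so: *what is the least price of one example of the smaller class, and how does it change as the larger class grows?*

We allow a tolerance $t\in[0,1)$: the label must survive any perturbation of length $td/2$. The problem of [5] is the case $t=0$. The table gives the limiting price in bits per coordinate, for fixed $R=D/d>1$ and for $n,p\to\infty$ with $\log p=o(n)$.

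| Larger class | Price | Accuracy |
|---|---|---|
| $q=(1+o(1))p$ | $\log\frac{1}{1-t^2}$ | exact |
| $q/p\to\infty$, $\log q=o(n)$ | $\log\frac{1+t^2}{1-t^2}$ | within $O(R^{-2})$ |
| $q=2^{\beta n}$, if $R\ge2^{\beta+1}+10$ | $\beta+\log\frac{1+t}{1-t}$ | within $O(2^{-\beta}/(1-t))$; exact if $t=0$ |
| unrestricted, if $R\ge12$ | $\log\frac{R}{1-t}$ | within $\frac12+O(t/R)$ |

Section 2 fixes the notation and Section 3 reviews related work. Section 4 starts from an estimate for the intersection of two balls. It then proves three upper bounds and three lower bounds, and closes with their consequence for the *size* of NNs.

## 2. Several Notations

We write $\log$ for base 2 and $\ln$ for base $e$. The closed and open Euclidean balls in $\mathbb R^n$ are $B[x,r]$ and $B(x,r)$, and $\alpha(n)$ is the volume of the unit ball. Sets and classifiers are Lebesgue measurable. For a set $S$ let
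$$S_t=S+B[0,t],\qquad v(S)=\{\operatorname{vol}(S)/\alpha(n)\}^{1/n}.$$
The Brunn–Minkowski inequality gives $v(S_t)\ge v(S)+t$ for non-empty $S$.

We take $d$ as the unit of length. A *data-set* consists of a non-empty set $X$ of at most $p$ positive examples and a non-empty set $Y$ of at most $q$ negative examples, where $p\le q$, such that
$$1\le|x-y|\le R\qquad(x\in X,\ y\in Y).\tag1$$
Such examples always fit in a ball of radius $R$ (see (7) below). We translate this ball to the origin, and so require $X,Y\subset B[0,R]$.

A set $A$ *solves* the data-set with *tolerance* $t$ if
$$X\subset A\quad\text{and}\quad Y\cap A_t=\emptyset.\tag2$$
This is equivalent to having a classifier which is correct within distance $t/2$ of every example. Given $A$, answer "positive" exactly on $A_{t/2}$. Given the classifier, let $A$ consist of the points $z$ such that it answers "positive" throughout $B[z,t/2]$.

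Let $\mathcal F$ be a smallest family of sets containing a solution for every data-set. The *number-of-bits* and the *price* are
$$H=\log|\mathcal F|,\qquad h=H/(pn).\tag3$$
We allow $q=\infty$, meaning that $Y$ may have any finite size.

**Throughout, $R>1$ and $t\in[0,1)$ are fixed, $n\to\infty$, $p\to\infty$, and $\log p=o(n)$.** Constants in the proofs may depend on fixed parameters.

## 3. Previous Results

The bounds stated in terms of $D/d$ come from quotients of volumes:

- Beiu [3] used $n\{\lceil\log R\rceil+5/2\}$ bits per example. For exact classification of $m$ examples he also gave an existence bound of $O(m\log m)$ bits.
- Beiu and de Pauw [5] reduced the constant $5/2$ to $1.8396$, rounded up to $2$, and charged it to the smaller class only.
- Similar quotients were used for lower bounds on networks with limited integer *weights* [4, 6]. These concern a particular way of dividing the space, rather than all possible descriptions.

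Tolerance has been studied under other names:

- Bubeck and Sellke [8] used concentration of measure to bound the size of a family of Lipschitz functions fitting random labels; see [21] for classifiers. For equal classes this method gives the order $t^2pn$, without the sharp constant.
- Kim, Moon and Yun [15] bounded the number of parameters of ReLU networks in terms of the same ratio $t$. For fixed $t>0$ their upper and lower bounds are polynomially apart.
- Approximate membership costs about $\log(1/\varepsilon)$ bits per item at error rate $\varepsilon$ [9]. This is the origin of the term $\beta$ in the table. Orders of magnitude for distance-sensitive versions were obtained in [12] for Hamming space, and a lower bound for the sphere in [7].
- Closest to this paper is the work of Ingber, Courtade and Weissman [13]. They compress one Gaussian vector so that it can be certified to be far from an independent Gaussian query. In our notation their optimal rate is $\log\frac1{1-t^2}$.

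The last result does not determine $H$. Our examples may have any geometry, and our encoder sees both classes and may describe all the examples jointly. We shall show that the same constant is nevertheless the answer for equal classes. For $t>0$ it is strictly too small when $q/p\to\infty$.

## 4. Entropy Bounds

In [5] the intersection of two balls encloses a class, and each example is given an address inside it. We use such an intersection differently: it is the set of centres whose ball would cover a positive example while coming too close to a negative one.

**Proposition 1.** *Let $0<\gamma<1$ and $s=\frac{1-t^2}{2(t+\gamma)}$. If $|x-y|\ge1$, then $B[x,s]\cap B[y,s+t]$ lies in a ball of radius $s\sqrt{1-\gamma^2}$.*

*Proof.* Put $\kappa=s\gamma\le1/2$ and $o=(1-\kappa)x+\kappa y$. Note that $1-t^2-2st=2\kappa$. For $z$ in the intersection,
$$\begin{aligned}|z-o|^2&=(1-\kappa)|z-x|^2+\kappa|z-y|^2-\kappa(1-\kappa)|x-y|^2\\&\le s^2-\kappa(1-t^2-2st)+\kappa^2=s^2(1-\gamma^2).\qquad\square\end{aligned}$$

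Two of our constructions are random. The following standard step turns them into families.

**Proposition 2.** *Fix $t'>t$. Suppose a random set $A$ has the following property. For every pair of non-empty $X,Y\subset B[0,2R]$ with $|X|\le p$, $|Y|\le q$ and mutual distance at least $1$, it satisfies (2) with tolerance $t'$ with probability at least $\pi$. Then $H\le\log(1/\pi)+\log(qn)+O(1)$.*

*Proof.* Choose $0<\eta\le1/4$ with $(1-2\eta)t'\ge t+2\eta$. Round a data-set to an $\eta$-net of $B[0,R]$ having $2^{O(n)}$ points, and dilate it by $1/(1-2\eta)$. The resulting pair is covered by the hypothesis. Whenever $A$ works for this pair, $(1-2\eta)A+B[0,\eta]$ solves the original data-set with tolerance $t$.

There are $2^{O(qn)}$ rounded pairs. Hence, with positive probability, $O(qn/\pi)$ independent copies of $A$ include one that works for each of them. $\square$

The first construction covers the positive examples by random balls and accepts many superfluous balls elsewhere. It combines the quantization of [13] with hashing, in the manner of [9, 20].

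**Proposition 3.** *Let $\beta\ge0$ and $\log q\le(\beta+o(1))n$. Then*
$$h\le\beta+\log\frac{1+t^2+2t\sqrt{1-4^{-\beta}}}{1-t^2}+o(1).\tag4$$

*Proof.* Fix $\gamma\in(\sqrt{1-4^{-\beta}},1)$ and take $s$ from Proposition 1. Let $A$ be the union of the closed balls of radius $s$ centred at the points of a Poisson process of intensity $1/\{q\,\alpha(n)(s+t)^n\}$.

Given $X,Y$, put $Z=\bigcup_{y\in Y}B[y,s+t]$. With probability at least $1/e$ no centre falls in $Z$, and then $Y\cap A_t=\emptyset$.

We have $q(1-\gamma^2)^{n/2}\to0$. By Proposition 1, each set $B[x,s]\setminus Z$ with $x\in X$ therefore has volume at least $\alpha(n)s^n/2$ for large $n$. It contains a centre with probability at least $(s/(s+t))^n/(4q)$. These events are independent of the process in $Z$. They are also increasing, so Harris' inequality [16] bounds the probability of their intersection below by the product. Thus (2) holds with probability at least
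$$\pi=\frac1e\left\{\frac1{4q}\Big(\frac{s}{s+t}\Big)^n\right\}^p,\qquad\text{where}\quad\frac{s+t}{s}=\frac{1+t^2+2t\gamma}{1-t^2}.\tag5$$
Use this with $t'>t$ in place of $t$, and apply Proposition 2. Then let $t'\downarrow t$ and $\gamma\downarrow\sqrt{1-4^{-\beta}}$. $\square$

For very large $q$ it is better to give addresses, as in [5], but in a smaller region.

**Proposition 4.** *For every $q$, including $q=\infty$,*
$$h\le\log\frac{\sqrt2R+2t}{1-t}+o(1).\tag6$$

*Proof.* Let $B[o,\rho]$ be the smallest ball containing $X$. As in the proof of Jung's theorem, $o=\sum\lambda_ix_i$ is a convex combination of examples on its boundary. For every $y\in Y$,
$$|y-o|^2+\rho^2=\sum_i\lambda_i|y-x_i|^2\le R^2.\tag7$$
So at least one of the classes lies in $B[o,R/\sqrt2]$.

Fix a small $\eta>0$. With $O(n)$ bits specify a point $o'$ within $\eta$ of $o$. Put $\rho'=R/\sqrt2+t+\eta$ and $s=(1-t-\eta)/2$. By Rogers' theorem [19], $B[o',\rho']$ can be covered by $2^{o(n)}(\rho'/s)^n$ balls of radius $s$.

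For each positive example in $B[o',\rho']$, name a covering ball containing it and include that ball in $A$. Its diameter is below $1-t$, so its points are farther than $t$ from $Y$.

If some positive example lies outside $B[o',\rho']$, then $Y\subset B[o,R/\sqrt2]\subset B[o',\rho'-t]$. In this case we add the whole exterior of $B[o',\rho']$ to $A$, at the cost of one bit. The total is $pn\{\log(\rho'/s)+o(1)\}$ bits. Let $\eta\downarrow0$. $\square$

When the classes are comparable, it pays to encode both of them together. We add Gaussian noise whose geometry imitates that of the data-set. Its covariance is chosen by maximizing a determinant over a box, a device taken from covariance selection [2].

**Proposition 5.** *If $m=p+q$ and $\log m=o(n)$, then*
$$H\le\frac{mn}2\Big\{\log\frac1{1-t^2}+o(1)\Big\}.\tag8$$

*Proof.* Fix $\theta\in(t,1)$ and a small $\varepsilon>0$. Take a pair as in Proposition 2. Repeating examples if necessary, list it as $z_1,\dots,z_m$, with the first $p$ positive. Let $Z$ be the $m\times n$ matrix with these rows, and let $G=ZZ^{\mathsf T}$.

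*The covariance.* By the Johnson–Lindenstrauss lemma [14], there are $m$ vectors in dimension $O(\log m)$ whose inner products are within $\varepsilon/2$ of the entries of $G$. Round them to a fixed net. This gives a list of $2^{O(m\log m)}$ Gram matrices, independent of the data, one of which is entrywise within $\varepsilon$ of $G$ (compare [1]).

For each listed matrix $\tilde G$, let $K$ maximize the determinant among the positive semidefinite matrices entrywise within $2\varepsilon$ of $\tilde G$. The matrix $\tilde G+\varepsilon I$ is a competitor, so $K$ is invertible. If $\tilde G$ is within $\varepsilon$ of $G$, then $G+\varepsilon I$ is also a competitor. Differentiating $\ln\det$ from $K$ towards it gives $\operatorname{tr}K^{-1}(G+\varepsilon I-K)\le0$, and hence
$$\operatorname{tr}(K^{-1}G)\le m.\tag9$$

*The random set.* Choose $\tilde G$ uniformly from the list. Draw an $m\times n$ matrix $U$ with independent $N(0,K/n)$ columns. Call its law $Q$ and its rows $u_1,\dots,u_m$. Put
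$$A=\bigcup_{i\le p}\big\{z:\ |\langle z,u_k\rangle-\theta\tilde G_{ik}|\le3\varepsilon\ \text{ for all }k\big\}.$$
With probability at least $2^{-o(mn)}$, the matrix $\tilde G$ is within $\varepsilon$ of $G$. Fix such a choice, and let $\mathcal E$ be the event that, for all $i,k$,
$$|\langle z_i,u_k\rangle-\theta\tilde G_{ik}|\le3\varepsilon,\qquad|\langle u_i,u_k\rangle-\tilde G_{ik}|\le3\varepsilon.$$
On $\mathcal E$ we have $X\subset A$. Let $z$ belong to the $i$-th piece of $A$, let $j>p$, and put $\delta=\tilde G_{ii}-2\tilde G_{ij}+\tilde G_{jj}\ge1-4\varepsilon$. On $\mathcal E$,
$$\langle z-z_j,u_i-u_j\rangle\ge\theta\delta-12\varepsilon,\qquad|u_i-u_j|^2\le\delta+12\varepsilon.$$
Consequently $|z-z_j|\ge(\theta-16\varepsilon)/\sqrt{1+8\varepsilon}$. For small $\varepsilon$ this exceeds a fixed $t'>t$. So $\mathcal E$ implies (2) with tolerance $t'$.

*The probability of $\mathcal E$.* Let $Q'$ be the law of $\theta Z+\sqrt{1-\theta^2}\,V$, where $V$ has law $Q$. Under $Q'$, the two inner products defining $\mathcal E$ have means $\theta G_{ik}$ and $\theta^2G_{ik}+(1-\theta^2)K_{ik}$. These are within $2\varepsilon$ of their targets.

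The numbers $G_{ii}$ and $K_{ii}$ are bounded. The fluctuations therefore consist of Gaussians of variance $O(1/n)$ and of averages of $n$ independent centred products of Gaussians of bounded variance. Each exceeds $\varepsilon$ with probability $e^{-\Omega(n)}$. As $\log m=o(n)$, we get $Q'(\mathcal E)\to1$, uniformly in the data.

The Gaussian formula for relative entropy, together with (9), gives
$$\mathrm{KL}(Q'\|Q)=\frac{mn}2\Big\{\ln\frac1{1-\theta^2}-\theta^2\Big\}+\frac{n\theta^2}2\operatorname{tr}(K^{-1}G)\le\frac{mn}2\ln\frac1{1-\theta^2}.$$
By data processing, $\mathrm{KL}(Q'\|Q)\ge Q'(\mathcal E)\ln(1/Q(\mathcal E))-\ln2$. Hence $Q(\mathcal E)\ge(1-\theta^2)^{mn/2}\,2^{-o(mn)}$. Apply Proposition 2 and let $\theta\downarrow t$. $\square$

We turn to lower bounds. The next two share a setting. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^n$, let $\operatorname{Ent}(\mu)=\mathrm{KL}(\mu\|\Gamma)$, and let $W$ be the quadratic Wasserstein distance. Fathi's transport form of the Blaschke–Santaló inequality [11, Theorem 1.1] states that
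$$W(\mu,\nu)^2\le2\operatorname{Ent}(\mu)+2\operatorname{Ent}(\nu)\qquad\text{if }\mu\text{ has mean zero}.\tag{10}$$
The case $\mu=\Gamma$ is Talagrand's inequality.

We shall draw examples of the form $r\xi/\sqrt n$, where each $\xi$ has law $\Gamma$, so that they form a data-set with probability $1-o(1)$. Let $M$ be the index of the first solution in $\mathcal F$, or $0$ if the sample is not a data-set. Put $L=\ln(|\mathcal F|+1)$.

Let $\mu_M$ be the conditional law, given $M$, of the vector $\xi$ of a uniformly chosen positive example. Define $\nu_M$ in the same way for the negative examples. Both have bounded densities with respect to $\Gamma$, and their second moments average to $n$. For $M\ne0$, by (2), they are carried by sets at distance at least $t\sqrt n/r$. Therefore
$$\mathbb E\,W(\mu_M,\nu_M)^2\ge2n(1-c-o(1)),\qquad c=1-\frac{t^2}{2r^2}.\tag{11}$$
For independent standard Gaussian vectors $\xi_i$, the chain rule for mutual information gives
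$$\sum_i\mathbb E\operatorname{Ent}\big(\operatorname{law}(\xi_i\mid M)\big)=\sum_iI(\xi_i;M)\le L.\tag{12}$$

**Proposition 6.** *For every $q\ge p$,*
$$h\ge\log\frac1{1-t^2}-o(1).\tag{13}$$

*Proof.* Choose $1<2r^2<R^2$ and draw $p$ examples of each class, all independent. The squared distances concentrate exponentially at $2r^2$, and the norms at $r$. So we obtain a data-set with probability $1-o(1)$. By (12) and the convexity of $\operatorname{Ent}$,
$$\mathbb E\{\operatorname{Ent}(\mu_M)+\operatorname{Ent}(\nu_M)\}\le L/p.$$

Write $S(\mu)$ for the differential entropy and $\bar\mu$ for the mean. Let $C(\mu,\nu)$ be the largest expected inner product over all couplings. Apply (10) to $\nu$ and to the image of $\mu$ under $\xi\mapsto(\xi-\bar\mu)/c$. The second moments cancel, leaving
$$\frac{C(\mu,\nu)-\langle\bar\mu,\bar\nu\rangle}{c}\ge S(\mu)+S(\nu)-n\ln(2\pi c).\tag{14}$$
We average this over $M$, using three facts:

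- $\mathbb E\,C(\mu_M,\nu_M)\le n(c+o(1))$, by (11);
- $\mathbb E|\bar\mu_M|^2$ and $\mathbb E|\bar\nu_M|^2$ are at most $n/p$, since each mean is a conditional expectation of an average of $p$ independent standard Gaussian vectors;
- $\mathbb E\,S(\mu_M)=\frac n2\ln(2\pi e)-\mathbb E\operatorname{Ent}(\mu_M)$, and likewise for $\nu_M$.

The result is $n+o(n)\ge n+n\ln(1/c)-L/p$. Let $2r^2\downarrow1$. $\square$

A much larger class can surround every positive example with a cloud of negative ones. The description is then too short to say much about an individual member of the cloud.

To exploit this, let $P_u\mu$ be the law of $e^{-u}\xi+\sqrt{1-e^{-2u}}\,\zeta$, where $\xi\sim\mu$ and $\zeta\sim\Gamma$ are independent. Let $\operatorname{Fi}(\mu)=\int|\nabla\ln(d\mu/d\Gamma)|^2d\mu$. For $\mu$ with bounded density with respect to $\Gamma$, de Bruijn's identity and the estimate of Otto and Villani [18] give
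$$\operatorname{Ent}(\mu)\ge\int_0^T\operatorname{Fi}(P_u\mu)\,du,\qquad W(P_{u_1}\mu,P_{u_2}\mu)\le\int_{u_1}^{u_2}\sqrt{\operatorname{Fi}(P_u\mu)}\,du.\tag{15}$$
The ordinary Fisher information is $\Phi(\mu)=\operatorname{Fi}(\mu)+2n-\int|\xi|^2d\mu$. For $u,w>0$ it obeys the Blachman–Stam inequality [10]:
$$\frac1{\Phi(P_{u+w}\mu)}\ge\frac{e^{-2w}}{\Phi(P_u\mu)}+\frac{1-e^{-2w}}n.\tag{16}$$

**Proposition 7.** *If $q/p\to\infty$, then*
$$h\ge\log\frac{1+t^2-t^2/R^2}{1-t^2}-o(1).\tag{17}$$

*Proof.* We may assume $t>0$. Choose $r$ and $a=e^{-T}\in(0,1)$ with $2r^2<R^2$ and $2r^2(1-a)>1$. Then $a<c<1$. Take $k\to\infty$ with $kp\le q$ and $\log k=o(n)$.

Let $\xi_i$ and $\zeta_{ij}$, for $i\le p$ and $j\le k$, be independent with law $\Gamma$. The positive examples are the $\xi_i$ and the negative ones are $a\xi_i+\sqrt{1-a^2}\,\zeta_{ij}$, all multiplied by $r/\sqrt n$. Squared distances between the classes concentrate at $2r^2(1-a)$ or at $2r^2$. So we obtain a data-set with probability $1-o(1)$.

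*The cloud is almost fresh noise.* Condition on $M$, on all the $\xi$'s, and on the index $(i,j)$ of the chosen negative example. Couple $\zeta_{ij}$ optimally with a vector of conditional law $\Gamma$. This new vector is independent of the conditioning. By Talagrand's inequality, the mean squared distance between the two is at most
$$\frac2{pk}\sum_{i,j}I(\zeta_{ij};M\mid\xi_1,\dots,\xi_p)\le\frac{2L}{pk}=o(n),$$
where $L=O(pn)$ by Proposition 4. Thus $\mathbb E\,W(\nu_M,P_T\mu_M)^2=o(n)$. From (11) and the triangle inequality,
$$\mathbb E\,W(\mu_M,P_T\mu_M)^2\ge2n(1-c-o(1)).\tag{18}$$

*The flow must travel far.* Put $J(u)=\mathbb E\operatorname{Fi}(P_u\mu_M)/n$. By (12), convexity and (15),
$$\frac L{pn}\ge\int_0^TJ(u)\,du.\tag{19}$$
Take a partition $0=u_0<\dots<u_N=T$. For each value of $M$, glue optimal couplings of the consecutive measures $P_{u_l}\mu_M$. After division by $\sqrt n$, this gives $N+1$ unit vectors in the Hilbert space of square-integrable random vectors.

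By (15) and Minkowski's inequality, consecutive vectors are at distance at most $\int_{u_l}^{u_{l+1}}\sqrt J$. By (18), the first and last have inner product at most $c+o(1)$. Apply the triangle inequality for angles and refine the partition. For any fixed $\psi\in(0,\arccos c)$ and large $n$, we obtain
$$\int_0^T\sqrt{J(u)}\,du\ge\psi.\tag{20}$$

*Comparison with a Gaussian.* We have $\mathbb E\,\Phi(P_u\mu_M)=n(1+J(u))$. Inequality (16) bounds $\Phi(P_{u+w}\mu)$ by a concave function of $\Phi(P_u\mu)$, so it also holds for these averages. After rearrangement, it says that
$$e^{2u}\frac{J(u)}{1+J(u)}\quad\text{is non-increasing}.\tag{21}$$

Define $\varphi(u)\in(0,\pi/2)$ by
$$\tan\varphi(0)=\frac{\cos\psi-a}{\sin\psi},\qquad\cos\varphi(u)=e^{-u}\cos\varphi(0).$$
Then $\varphi'=\cot\varphi$ and $\varphi(T)=\varphi(0)+\psi$. The decreasing function $J_0=\cot^2\varphi$ satisfies
$$\int_0^T\sqrt{J_0}=\psi,\qquad\int_0^TJ_0=\ln\frac{\sin\varphi(T)}{\sin\varphi(0)}=\ln\frac{1-a\cos\psi}{\cos\psi-a}.\tag{22}$$
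For $J_0$ the expression in (21) is constant. Hence there is $u_*\in[0,T]$ such that $J\ge J_0$ before $u_*$ and $J\le J_0$ after it. On both intervals,
$$J-J_0\ge2\sqrt{J_0}\,\big(\sqrt J-\sqrt{J_0}\big)\ge2\sqrt{J_0(u_*)}\,\big(\sqrt J-\sqrt{J_0}\big).$$
Integrating and using (20) gives $\int_0^TJ\ge\int_0^TJ_0$.

Combine this with (19) and (22), and let $\cos\psi\downarrow c$. We get $h\ge\log\frac{1-ac}{c-a}-o(1)$. Finally let $2r^2\to R^2$ and $a\to1-R^{-2}$. Then $c\to1-t^2/R^2$, and (17) follows. $\square$

An exponentially large class can also detect sets of exponentially small volume. This is what brings back the term $\log R$.

**Proposition 8.** *Let $R\ge12$, $\beta>0$ and $\log q\ge(\beta-o(1))n$. Then*
$$h\ge\log\frac{\min\{2^\beta(1+t)+10,\ R\}-2t}{1-t+10\cdot2^{-\beta}}-o(1).\tag{23}$$

*Proof.* The bound is continuous in $\beta$. We may therefore assume $(p+1)N\le q$, where $N=\lceil2^{(\beta+\eta)n}\rceil$ for some $\eta>0$. Put
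$$w=5\cdot2^{-\beta},\qquad s=\frac{1-t}2+w,\qquad\rho=\min\{2^\beta(s+t),\,R/2\}.$$
Then $\rho-t\ge5$, and the fraction in (23) equals $(\rho-t)/s$.

Draw $x_1,\dots,x_p$ independently and uniformly from $B[0,\rho-t]$. Draw a batch of $N$ independent uniform points from $B[0,\rho]$, and another such batch from each $B[x_i,5]$. Let $Y$ consist of the batch points which lie in $B[0,\rho]$ and are at distance at least $1$ from $X$.

The distances $|x_i-x_j|$ concentrate at $\sqrt2(\rho-t)>7$. So, with probability $1-o(1)$, they are all at least $6$ and $(X,Y)$ is a data-set.

Fix $A\in\mathcal F$. We may replace it by $A\cap B[0,\rho-t]$, so that $A_t\subset B[0,\rho]$. Define
$$E=\big\{x\in A:\ v\big((A_t\cap B[x,5])\setminus B(x,1)\big)\le w\big\}.$$
Call $X$ *admissible* if
$$X\subset E\quad\text{and}\quad v\Big(A_t\setminus\bigcup_iB(x_i,1)\Big)\le2^{-\beta}\rho.\tag{24}$$
Suppose $X\subset A$ is $6$-separated but not admissible. Then, in at least one batch, each point is kept and falls in $A_t$ with probability at least $2^{-\beta n}$. The conditional probability that $A$ solves the data-set is at most $\exp(-2^{\eta n})$.

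Now suppose that an admissible $X$ exists. We use it to bound the volume of $E$. Let $E_i=E\cap B(x_i,1+t)$, and let $E_0$ be the rest of $E$. The set $(E_0)_t$ is contained in the set measured in (24). By Brunn–Minkowski, $v(E_0)\le s$.

For $i\ge1$ with $v(E_i)>0$, put $a=v(E_i)\le2$ and $b=v((E_i)_t)\ge a+t$. For every $x\in E_i$ we have $(E_i)_t\subset A_t\cap B[x,5]$. Hence
$$\operatorname{vol}\{(x,y)\in E_i\times(E_i)_t:\ |x-y|\ge1\}\le\alpha(n)^2a^nw^n.\tag{25}$$
By Riesz's rearrangement inequality [17, Theorem 3.7], concentric balls maximize the measure of the pairs at distance below $1$, among two sets of given volumes. So (25) also holds for $B[0,a]\times B[0,b]$.

Half of $B[0,a]$ has $|x|\ge a'=2^{-1/n}a$. For such $x$, the set $B[0,b]\setminus B(x,1)$ contains a ball of radius $(a'+b-1)/2$, whenever this number is positive. That ball touches the boundary of $B[0,b]$ at the point opposite to $x$. It follows that $a'+b-1\le2^{1+1/n}w$, and so $a\le s+O(1/n)$.

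We conclude that $\operatorname{vol}(E)\le(p+1)\alpha(n)(s+o(1))^n$, which bounds the probability that $X$ is admissible. Summing over $A\in\mathcal F$,
$$1-o(1)\le|\mathcal F|\left\{(p+1)^p\Big(\frac{s+o(1)}{\rho-t}\Big)^{pn}+\exp(-2^{\eta n})\right\}.$$
Since $\log p=o(n)$, this gives (23). $\square$

The upper and lower bounds can now be put together.

**Proposition 9.** *Fix $R>1$ and $0\le t<1$, and let $n,p\to\infty$ with $\log p=o(n)$. Up to additive terms $o(1)$, the following hold.*

*(a) If $q/p\to1$, then $h=\log\dfrac1{1-t^2}$.*

*(b) If $q/p\to\infty$ and $\log q=o(n)$, then*
$$\log\frac{1+t^2-t^2/R^2}{1-t^2}\le h\le\log\frac{1+t^2}{1-t^2}.$$

*(c) If $(\log q)/n\to\beta>0$ and $R\ge2^{\beta+1}+10$, then*
$$\beta+\log\frac{1+t+(10-2t)2^{-\beta}}{1-t+10\cdot2^{-\beta}}\le h\le\beta+\log\frac{1+t}{1-t}.$$

*(d) If $q=\infty$ and $R\ge12$, then*
$$\log\frac{R-2t}{1-t}\le h\le\log\frac{\sqrt2R+2t}{1-t}.$$

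*Proof.* Part (a) follows from Propositions 5 and 6. Part (b) follows from Proposition 7 and Proposition 3 with $\beta=0$. Part (c) follows from Propositions 3 and 8. For (d), use Proposition 4 and let $\beta\to\infty$ in Proposition 8. $\square$

We note three consequences:

- For $t=0$, the constant $2$ of [5] can asymptotically be replaced by $1/2$. For $R\ge12$, no bound independent of the larger class can replace it by a negative number.
- For every $t>0$ and $R>1$, the lower bound in (b) is strictly above the value in (a). The larger class raises the price however slowly $q/p$ tends to infinity.
- The lower bounds apply to NNs with any fixed activation function. Suppose that networks of a given *size*, with *fan-in* $\Delta$ and $b$-bit *weights* and *thresholds*, solve every data-set with tolerance $t$. Listing the parameters and the inputs of each neuron shows that
$$\mathit{size}\cdot(\Delta+1)\big(b+\lceil\log(n+\mathit{size})\rceil\big)\ge pn\,h.\tag{26}$$

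## 5. Conclusions

In high dimension, the price of an example of the smaller class depends on the size of the other class. For equal classes of subexponential size we have found its limit exactly, and the limit does not involve $D/d$. For $t>0$, a much larger class of subexponential size adds $\log(1+t^2)-O(d^2/D^2)$ bits per coordinate. The term $\log(D/d)$ of [5] is necessary, but only against exponentially many examples.

The gaps in parts (b)–(d) of Proposition 9 remain open, as does the exact price for a fixed ratio $q/p>1$. Our upper bounds concern the length of a description. They do not construct NNs whose *size* matches (26).

## References

1. Alon, N., Klartag, B.: Optimal compression of approximate inner products and dimension reduction, *Proc. FOCS* (2017) 639–650.
2. Banerjee, O., El Ghaoui, L., d'Aspremont, A.: Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data, *J. Machine Learning Research* **9** (2008) 485–516.
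3. Beiu, V.: Entropy bounds for classification algorithms, *Neural Network World* **6**(4) (1996) 497–505.
4. Beiu, V.: Enhanced lower entropy bounds with application to constructive learning, *Proc. EUROMICRO* (1997).
5. Beiu, V., de Pauw, T.: Tight bounds on the size of neural networks for classification problems, *Proc. IWANN'97*, Springer (1997) 743–752.
6. Beiu, V., Draghici, S.: Limited weights neural networks: very tight entropy based bounds, *Proc. SOCO'97* (1997).
7. Biton, D.D., Hahiashvili, S., Keren, N., Einziger, G., Friedman, R.: CapCover filter: semantic approximate membership queries over embeddings, arXiv:2611.20132 (2026).
8. Bubeck, S., Sellke, M.: A universal law of robustness via isoperimetry, arXiv:2105.12806 (2021).
9. Carter, L., Floyd, R., Gill, J., Markowsky, G., Wegman, M.: Exact and approximate membership testers, *Proc. STOC* (1978) 59–65.
10. Dembo, A., Cover, T.M., Thomas, J.A.: Information theoretic inequalities, *IEEE Trans. Inform. Theory* **37** (1991) 1501–1518.
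11. Fathi, M.: A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure, arXiv:1806.06389 (2018).
12. Goswami, M., Pagh, R., Silvestri, F., Sivertsen, J.: Distance sensitive Bloom filters without false negatives, *Proc. SODA* (2017); arXiv:1607.05451.
13. Ingber, A., Courtade, T., Weissman, T.: Compression for quadratic similarity queries, *IEEE Trans. Inform. Theory* **61** (2015); arXiv:1307.6609.
14. Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space, *Contemporary Math.* **26** (1984) 189–206.
15. Kim, Y., Moon, C., Yun, C.: The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets, *Proc. NeurIPS* (2025); arXiv:2510.24643.
16. Last, G., Penrose, M.: *Lectures on the Poisson process*, Cambridge University Press (2017).
17. Lieb, E.H., Loss, M.: *Analysis*, 2nd ed., American Mathematical Society (2001).
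18. Otto, F., Villani, C.: Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Functional Analysis* **173** (2000) 361–400.
19. Rogers, C.A.: Covering a sphere with spheres, *Mathematika* **10** (1963) 157–164.
20. Wyner, A.D., Ziv, J.: The rate-distortion function for source coding with side information at the decoder, *IEEE Trans. Inform. Theory* **22** (1976) 1–10.
21. von Berg, J., Fono, A., Datres, M., Maskey, S., Kutyniok, G.: The price of robustness: stable classifiers need overparameterization, arXiv:2603.02806 (2026).
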